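\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kb}[2]{|{#1}\rangle\langle{#2}|}

\title{\Large\bf Dissipative Feedback Switching Has No Guaranteed Robustness Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest-descent switching among Lindblad generators exponentially stabilizes a common invariant subspace, given a linear Lyapunov function and an exact model. We show that this guarantee need not extend to any neighborhood of the model, even for errors that keep the target invariant. For a four-level system and a full-rank initial estimate, the measurement-based laws of Liang, Grigoletto and Ticozzi tolerate all small invariant errors if the detection efficiency is $\eta<1/2$. If $\eta>1/2$, a suitable unmodeled noise operator of any norm $\delta>0$ prevents convergence from full-rank states. The failure probability is $\exp[-(2+o(1))\log^2(1/\delta)/\log r]$, with $r=(6\eta-1)/(2\eta+1)$. Adding an equally weak leak from the target drives the mean fidelity to zero. An eight-level example shows that the average-based laws can fail too. The order $\log^2(1/\delta)$ is the worst possible: for every finite-dimensional model with an invariant target, and every law that converges exponentially in mean from a full-rank state, small invariant errors leave a failure probability at most $\exp[-\nu\log^2(1/\delta)]$ for some $\nu>0$. Restarting such a law periodically restores a margin, with an arbitrarily small loss in the guaranteed rate.
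\end{abstract}

\section{Introduction}

Quantum state preparation has to work on devices whose dynamics are known only approximately. Two standard approaches are engineered dissipation \cite{TV} and feedback based on a quantum filter \cite{MvH}. For both, the available robustness results single out the model errors that keep the target invariant. Time-independent dissipation remains exponentially stabilizing under all small errors of this kind \cite[Corollary 3.2]{LOT}. Under further assumptions, Hamiltonian feedback with non-demolition measurements tolerates parameter errors \cite{LA}, as well as unmodeled dynamics that preserve invariance \cite[Theorem 4.1]{LOT}.

Dissipative switching combines the two approaches. The controller propagates an estimate of the state and activates the generator along which a Lyapunov function decreases fastest. The estimate is the average state in \cite{ST} and the filtered state in \cite{GT}. Liang, Grigoletto and Ticozzi \cite{LGT} proved global exponential stability for four laws of this type, $\sigma_1,\dots,\sigma_4$, and hysteresis switching was later extended to jump-diffusions \cite{LG}. The average-based laws are known to tolerate a wrong initial state if the estimate has full rank \cite{ST}, and initialization errors in the filter are discussed in \cite{GT}. Robustness is one of the motivations given in \cite{LGT} for seeking exponential stability, so it is natural to try to extend its theorems to small model errors.

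This paper determines how far such an extension can go. Throughout, the target is invariant for the nominal generators and the initial estimate has full rank. There are three contributions.

(i) \emph{Asymptotic stability can be lost under arbitrarily small invariant errors.} For a four-level system, the measurement-based laws have a positive margin if the detection efficiency is below $1/2$, and no margin if it is above $1/2$. This holds for every admissible linear Lyapunov function, dwell time and hysteresis parameter. Above the threshold, an additional weak leak from the target drives the mean fidelity to zero. For an eight-level system with a suitable Lyapunov function, all four laws have no margin, at any efficiency.

(ii) \emph{Under invariant errors of size $\delta$, the worst-case failure probability is $\exp[-\Theta(\log^2(1/\delta))]$.} The upper bound holds for every law that is exponentially stabilizing in mean for the nominal model. Both examples attain this order, and for the first we find the exact constant in the exponent. In particular, the failure is invisible at every finite order in $\delta$.

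(iii) \emph{Periodic restarts restore a margin}, with an arbitrarily small loss in the guaranteed rate.

Table~\ref{tab} summarizes the results. The modulated law $\sigma_5$ of \cite{LGT}, for which no exponential rate is claimed there, is not considered.

Several ingredients have classical antecedents. Doyle \cite{Doyle} showed that LQG margins can be arbitrarily small along a family of plants; here the margin of a fixed plant is zero. Our first example exploits the concentration of a misspecified posterior on a wrong hypothesis \cite{Berk}. The second combines a heteroclinic cycle of May--Leonard type \cite{ML} with the sensitivity of non-uniform exponential stability, which goes back to Perron \cite{Perron}. Restarting is a form of limited-memory filtering \cite{Jaz}. To our knowledge, the counterexamples, the threshold and the $\log^2$ law are new.

\begin{table}[t]
\footnotesize\centering
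\caption{\bf Switching strategies and model errors of size $\delta$}
\label{tab}
\begin{tabular}{p{39mm}||p{40mm}|p{33mm}}
{\bf Strategy} & {\bf Target stays invariant} & {\bf General errors}\\
\hline\hline
Static stabilizing generator & positive margin \cite{LOT} & error $O(\delta)$ \cite{LOT}\\ \hline
Any exponentially stabilizing law & residual $\le e^{-\nu\log^2(1/\delta)}$\newline Theorem~\ref{thm:upper} & --\\ \hline
$\sigma_3,\sigma_4$: four levels, $\eta<1/2$ & positive margin\newline Theorem~\ref{thm:robust} & --\\ \hline
$\sigma_3,\sigma_4$: four levels, $\eta>1/2$ & worst case $e^{-\Theta(\log^2(1/\delta))}$\newline Theorem~\ref{thm:fragile} & fidelity can tend to $0$\newline Proposition~\ref{prop:other}\\ \hline
$\sigma_1,\dots,\sigma_4$: eight levels & worst case $e^{-\Theta(\log^2(1/\delta))}$\newline Theorem~\ref{thm:average} & --\\ \hline
Restarted law & positive margin\newline Theorem~\ref{thm:restart} & error $O(\delta)$\newline Theorem~\ref{thm:restart}\\ \hline
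\end{tabular}
\end{table}

Section~\ref{sec:setting} describes the models and the problem. Section~\ref{sec:upper} proves the general upper bound. Sections~\ref{sec:four} and~\ref{sec:eight} analyze the two examples, and Section~\ref{sec:restart} treats restarts. Two deterministic lemmas are proved in the appendix.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\mathbf I$ is the identity, and $\mathcal D_L(\rho)=L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$. A tilde marks quantities of the actual system, as opposed to the nominal one. The letter $D$ denotes positive constants that may change from line to line and do not depend on time or on the perturbation.

\section{System description and problem setting}\label{sec:setting}

\subsection{Switched stochastic master equations}

Let $\cH=\cH_S\oplus\cH_R$ be finite-dimensional, where $\cH_S$ is the target, and let $\Pi_R$ be the orthogonal projection onto $\cH_R$. A \emph{model} consists of a measurement operator $C$, an efficiency $\eta\in(0,1]$ and generators
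\[
\cL_k(\rho)=-i[H_k,\rho]+\sum_{j=1}^J\mathcal D_{L_{k,j}}(\rho)+\mathcal D_C(\rho),
\]
with $k$ in a finite set $\mathcal M$. As in \cite{LGT}, our nominal examples have one nonzero noise operator $L_k$ per generator. We fix $J\ge3$ to leave room for unmodeled channels.

It is convenient to work under a reference probability $\mathbb Q$ for which the record $Y$ is a Wiener process \cite{BG}. A \emph{switching law} is an $\mathcal M$-valued process $p_t$, progressively measurable for the filtration of $Y$. We write $\tau_k(t)$ for the time spent in generator $k$ up to $t$. The unnormalized state solves
\begin{equation}\label{eq:sme}
dX=\cL_{p_t}(X)\,dt+\sqrt\eta\,(CX+XC^*)\,dY,\qquad X(0)=\rho_0 .
\end{equation}
The physical law of the record on $[0,t]$ has density $\Tr X(t)$ with respect to $\mathbb Q$. Under it, $\rho=X/\Tr X$ solves the switched stochastic master equation of \cite{LGT}. The mean error is
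\[
\mathcal E(t):=\mathbb E\,\Tr(\Pi_R\rho(t))=\EQ\Tr(\Pi_RX(t)).
\]

We recall the assumptions of \cite{LGT}.
\begin{description}
\item[A1.1:] $\cH_S$ is invariant for every $\cL_k$.
\item[A1.2:] There are $c>0$ and $K\ge0$ with kernel $\cH_S$ such that every state satisfies $\min_k\Tr(K\cL_k(\rho))\le-c\,\Tr(K\rho)$.
\end{description}
The law $\sigma_3$ selects the first minimizer of $\Tr(K\cL_k(\rho(t)))$ at each multiple of a dwell time $\Delta t$. The hysteresis law $\sigma_4$, with parameter $\epsilon\in(0,1)$, keeps the selected minimizer $k$ while $\Tr(K\cL_k(\rho))<-\epsilon c\,\Tr(K\rho)$, and then selects again. The laws $\sigma_2$ and $\sigma_1$ apply these two rules, respectively, to the average state.

Under A1.1 and A1.2, with $\Delta t$ below an explicit bound, all four laws satisfy $\mathbb E\,\Tr(K\rho(t))\le e^{-\epsilon ct}\Tr(K\rho_0)$ \cite[Section 3]{LGT}. When started from a full-rank estimate, they therefore have the following property.
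\begin{description}
\item[E:] $\rho_0>0$, and $\mathcal E(t)\le De^{-\lambda t}$ for some $\lambda>0$ and all $t\ge0$.
\end{description}

\subsection{Model errors and robustness margin}

\begin{definition}
A \emph{$\delta$-perturbation} is a model $(\tilde H_k,\tilde L_{k,j},\tilde C,\tilde\eta)$ each of whose entries is within distance $\delta$ of the nominal one. It is \emph{invariant} if it satisfies A1.1.
\end{definition}

The controller does not know the perturbation. It computes its estimate from $\rho_0$ and the nominal model, so $p$ remains the same functional of the record. The actual system solves \eqref{eq:sme} with this $p$, the perturbed coefficients and an initial state $\tilde\rho_0$. Its mean error is $\tilde{\mathcal E}(t)$.

For an invariant perturbation, $\Tr(\Pi_R\tilde\rho(t))$ is a nonnegative supermartingale, so $\tilde{\mathcal E}(t)$ decreases to a limit $\tilde{\mathcal E}_\infty$. We call it the \emph{residual}, or failure probability. If it is positive, the target is globally asymptotically stable neither in mean nor almost surely. If $\tilde{\mathcal E}(t)$ decays exponentially, the maximal inequality and the Borel--Cantelli lemma give almost sure exponential convergence as well.

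\smallskip\noindent
\textbf{Robust switching stabilization:} Decide whether a given law has a \emph{positive margin}, that is, whether for some $\delta>0$ one has $\tilde{\mathcal E}_\infty=0$ for all invariant $\delta$-perturbations and all $\tilde\rho_0$. If not, determine how large the residual can be as $\delta\to0$.

\subsection{Stochastic propagators}

We use the standard representation of \eqref{eq:sme} by a linear stochastic Schr\"odinger equation; see \cite{BG} and the proof of \cite[Proposition 2.1]{LOT}. Let $B_0,\dots,B_J$ be Wiener processes independent of each other and of $Y$, and let $\cG_t$ be the filtration they generate together with $Y$. Put $G_k=-iH_k-\frac12(C^*C+\sum_jL_{k,j}^*L_{k,j})$. Define $S(t,s)$ for $t\ge s$ by $S(s,s)=\mathbf I$ and
\[
dS=\Big(G_{p_t}dt+\sqrt\eta\,C\,dY+\sqrt{1-\eta}\,C\,dB_0+\sum_{j=1}^JL_{p_t,j}\,dB_j\Big)S .
\]
Then $X(t)$ is the conditional expectation of $S(t,0)\rho_0S(t,0)^*$ given the record. Define $\tilde S$ from the same Wiener processes and the same $p$, and write $S_R=\Pi_RS\Pi_R$, viewed as an operator on $\cH_R$.

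\begin{lemma}\label{lem:prop}
For every $\delta$-perturbation with $\delta\le1$ and every $\cG_s$-measurable vector $\psi$:
\begin{enumerate}
\item[(a)] $\EQ(\|S(t,s)\psi\|^2\,|\,\cG_s)=\|\psi\|^2$, and likewise for $\tilde S$.
\item[(b)] $\EQ(\|(\tilde S(t,s)-S(t,s))\psi\|^2\,|\,\cG_s)\le D\delta(t-s)\|\psi\|^2$.
\item[(c)] Under A1.1, $\Pi_RS=\Pi_RS\Pi_R$, and likewise for $\tilde S$ if the perturbation is invariant. Moreover $S_R$ is invertible, and each conditional moment of $\|S(t,s)\|$, $\|\tilde S(t,s)\|$ and $\|S_R(t,s)^{-1}\|$ given $\cG_s$ is at most $De^{D(t-s)}$, with $D$ depending on its order.
\end{enumerate}
\end{lemma}
\emph{Proof.} By It\^o's formula, $\langle S\psi,\tilde S\psi\rangle$ has drift $\langle S\psi,\Gamma_{p_t}\tilde S\psi\rangle$, where
\[
\Gamma_k=G_k^*+\tilde G_k+\vartheta\,C^*\tilde C+\sum_jL_{k,j}^*\tilde L_{k,j},\qquad
\vartheta=\sqrt{\eta\tilde\eta}+\sqrt{(1-\eta)(1-\tilde\eta)} .
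\]
The operator $\Gamma_k$ vanishes when the two models coincide, which gives (a). In general $0\le1-\vartheta\le|\eta-\tilde\eta|$, so $\|\Gamma_k\|\le D\delta$. Expanding the square and using (a) and the Cauchy--Schwarz inequality gives (b).

Invariance means that $G_k$, $C$ and $L_{k,j}$ map $\cH_S$ into itself \cite{TV}, so $S$ is block triangular. The matrices $S$, $\tilde S$, $S_R$ and $S_R^{-1}$ solve linear equations with bounded coefficients. Their moment bounds follow from It\^o's formula and Gr\"onwall's inequality. \hfill$\square$

\medskip
Since $\rho_0>0$, assumptions A1.1 and E imply
\begin{equation}\label{eq:nominal}
\EQ\|S_R(t,0)\|^2\le De^{-\lambda t}.
\end{equation}
The error $\tilde{\mathcal E}$ is linear in $\tilde\rho_0$, so for upper bounds it suffices to take $\tilde\rho_0=\psi_0\psi_0^*$. With $\psi(t)=\Pi_R\tilde S(t,0)\psi_0$, an invariant perturbation satisfies
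\begin{equation}\label{eq:psi}
\tilde{\mathcal E}(t)=\EQ\|\psi(t)\|^2,\qquad \psi(T)=\Pi_R\tilde S(T,t)\psi(t)\quad(T\ge t).
\end{equation}

\section{Residual error of exponentially stabilizing laws}\label{sec:upper}

The bound \eqref{eq:nominal} concerns only intervals that start at time zero. It gives no contraction on late intervals of fixed length. However, it does force contraction on intervals $[t,qt]$ for a fixed large $q$, and about $\log(1/\delta)$ such intervals elapse before the perturbation becomes significant.

\begin{theorem}\label{thm:upper}
Suppose that A1.1 holds and that the switching law satisfies E. There are $\nu,\delta_0>0$, depending on the model and the law, such that for every $\delta\le\delta_0$, every invariant $\delta$-perturbation and every $\tilde\rho_0$,
\[
\tilde{\mathcal E}(t)\le\exp\big[-\nu\log^2(1/\delta)\big]\qquad\text{for all }t\ge\delta^{-1/2}.
\]
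\end{theorem}
\emph{Proof.} For $T\ge t$, \eqref{eq:psi} and Lemma~\ref{lem:prop}(b) give
\[
\tilde{\mathcal E}(T)\le D\delta T\,\tilde{\mathcal E}(t)+2\,\EQ\|S_R(T,t)\psi(t)\|^2 .
\]
Put $\varphi=S_R(t,0)^{-1}\psi(t)$, so that $S_R(T,t)\psi(t)=S_R(T,0)\varphi$. By \eqref{eq:nominal}, the event $\{\|\varphi\|^2\le e^{\lambda T/2}\}$ contributes at most $De^{-\lambda T/2}$ to the last expectation. Its complement belongs to $\cG_t$. By Lemma~\ref{lem:prop}(a) and (c), the complement contributes at most
\[
e^{-\lambda T/2}\,\EQ\big(\|\psi(t)\|^2\|\varphi\|^2\big)\le De^{Dt-\lambda T/2}.
\]
Taking $T=qt$ with a sufficiently large constant $q>1$, we obtain
\begin{equation}\label{eq:rec}
\tilde{\mathcal E}(qt)\le D\big(\delta t\,\tilde{\mathcal E}(t)+e^{-t}\big).
\end{equation}
Let $t_n=\delta^{-1/4}q^n$ and $N=\lfloor\log(1/\delta)/(4\log q)\rfloor$, so that $t_N\le\delta^{-1/2}$. For small $\delta$ we have $D\delta t_n\le\delta^{1/3}\le1/2$ for $n\le N$. Iterating \eqref{eq:rec} yields
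\[
\tilde{\mathcal E}(t_N)\le\delta^{N/3}+2D\exp(-\delta^{-1/4}).
\]
The claim follows because $\tilde{\mathcal E}$ is nonincreasing. \hfill$\square$

\section{Measurement-dependent switching strategies}\label{sec:four}

\subsection{A four-level system}

Let $\cH$ have orthonormal basis $|g\rangle,|{-1}\rangle,|0\rangle,|1\rangle$, with target $|g\rangle$. For $k\in\mathcal M=\{-1,0,1\}$, set
\begin{equation}\label{eq:four}
H_k=0,\qquad L_k=\kb{g}{k},\qquad C=\kb11-\kb{-1}{-1}+\tfrac12\kb gg .
\end{equation}
Generator $k$ drains level $k$, and the probe distinguishes all four levels. Assumption A1.1 holds, and so does A1.2, for instance with $K=\Pi_R$ and $c=1/3$.

\emph{Throughout this section, $\rho_0>0$, $K$ is any operator satisfying A1.2, and the law is $\sigma_3$ with any $\Delta t>0$ or $\sigma_4$ with any $\epsilon\in(0,1)$.}

Put $\mu=2\sqrt\eta$. Solving the diagonal of \eqref{eq:sme}, the logarithmic weights $y_j=\log X_{jj}$ of the nominal filter are
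\begin{equation}\label{eq:y}
y_j(t)=y_j(0)+\mu jY_t-2\eta j^2t-\tau_j(t),\qquad j\in\mathcal M .
\end{equation}
We use only the following property of the laws.

\begin{lemma}\label{lem:greedy}
There are $h,\Delta>0$ such that, if $y_j-y_k\ge h$ for both $k\ne j$ throughout $[t-\Delta,t]$, then $p_t=j$.
\end{lemma}
\emph{Proof.} By A1.1, $\Tr(K\cL_k(\rho))$ and $\Tr(K\rho)$ are linear functions of $\rho_R=\Pi_R\rho\Pi_R$. Under the hypothesis, positivity places $\rho_R/\Tr\rho_R$ within $O(e^{-h/2})$ of $\kb jj$. At that state, $\Tr(K\cL_k(\rho))$ equals $-K_{jj}<0$ for $k=j$ and zero otherwise. For large $h$, the index $j$ is therefore the only minimizer, and no other index satisfies the hysteresis inequality. Take $\Delta=\Delta t$ for $\sigma_3$ and any $\Delta>0$ for $\sigma_4$. \hfill$\square$

\subsection{Loss of stability for $\eta>1/2$}

Let $F=\kb{1}{-1}+\kb{-1}{1}$, and add the noise operator $\delta F$ to every generator. This invariant perturbation exchanges the levels $\pm1$ at rate $\omega=\delta^2$. The actual model still satisfies A1.2 with $K=\Pi_R$ and $c=1/3$, and the uniform convex combination of its generators converges at rate $1/3$ for every $\delta$.

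The filter, however, can be misled. A system that alternates between $\pm1$ produces a signal with zero mean, and the nominal model attributes such a signal to level $0$.

\begin{theorem}\label{thm:fragile}
Let $\eta>1/2$, and let $\tilde\rho_0$ have positive population on the span of $|{\pm1}\rangle$. Under the perturbation above, $\tilde{\mathcal E}_\infty>0$ for every $\delta>0$, and
\[
\lim_{\delta\to0}\frac{\log\tilde{\mathcal E}_\infty}{\log^2(1/\delta)}=-\frac{2}{\log r},\qquad r=\frac{6\eta-1}{2\eta+1}.
\]
\end{theorem}
The theorem includes the case $\tilde\rho_0=\rho_0$, in which the initial state is known exactly.

\medskip\noindent
\emph{Proof.} The diagonal of $\tilde X$ obeys a closed equation. It is the unnormalized Wonham filter \cite{Wonham} of a classical level $\xi_t$, observed through
\[
dY=\mu\,C_{\xi_t\xi_t}\,dt+dW .
\]
The level is initially distributed according to the diagonal of $\tilde\rho_0$. It flips between $\pm1$ at rate $\omega$, and jumps to $g$ at rate one while $p_t=\xi_t$. Indeed, one can build $\xi$ under $\mathbb Q$ from Poisson clocks independent of $Y$ and apply Girsanov's theorem. Under the resulting probability, $W$ is a Wiener process independent of the clocks and of $\xi_0$, and $\tilde{\mathcal E}(t)=\mathbb P(\xi_t\ne g)$.

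For the rest of this proof we suppress the jump to $g$ and average over its clock. Thus
\begin{equation}\label{eq:FK}
\tilde{\mathcal E}(t)=\mathbb E\big(\mathbf 1_{\{\xi_0\ne g\}}e^{-U_t}\big),\qquad U_t=\int_0^t\mathbf 1_{\{p_s=\xi_s\}}ds,
\end{equation}
where $Y=A+W$ and $A_t=\mu\int_0^t\xi_s\,ds$.

Put $\beta=(2\eta-1)/\mu$, so that $0<\beta<\mu$ and $r=(\mu+\beta)/(\mu-\beta)$. By \eqref{eq:y}, the log-odds $\ell_\pm=y_{\pm1}-y_0$ satisfy
\begin{equation}\label{eq:odds}
\ell_\pm(t)-\ell_\pm(0)=\pm\mu Y_t-2\eta t+\tau_0(t)-\tau_{\pm1}(t)\le\mu\big(|Y_t|-\beta t\big).
\end{equation}

\emph{Lower bound.} Condition on $\xi_0=1$; the case $\xi_0=-1$ is the same. Fix $\beta_1\in(0,\beta)$, and set
\[
\alpha=\frac{\beta-\beta_1}{4},\qquad r_1=\frac{\mu+\beta_1}{\mu-\beta_1},\qquad t_n=r_1^n\quad(n\ge0).
\]
If the flips occur exactly at the times $t_n$, then $A_{t_n}=(-1)^n\beta_1t_n+\mu-\beta_1$, and hence $|A_t|\le\mu+\beta_1t$. Delaying each flip by at most $\theta t_n$ changes $A_t$ by at most $2\mu\theta\sum_{t_n\le t}t_n$. Fix $\theta\in(0,r_1-1)$ so that this is at most $\alpha t$.

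By the law of large numbers, there is $m_1>0$ such that a process with unit flip rate satisfies $|A_t|\le m_1+\beta_1t$ for all $t$ with probability at least $1/2$. Similarly, there is $m_2$ such that $|W_t|\le m_2+\alpha t$ for all $t$ with probability at least $1/2$. Let $N\ge0$ be the least integer with $\alpha t_N\ge m_1/\omega$, and put $t'=(1+\theta)t_N$. Consider three independent events:
\begin{enumerate}
\item There is exactly one flip in each interval $[t_n,(1+\theta)t_n]$ with $n\le N$, and no other flip before $t'$.
\item $|A_t-A_{t'}|\le m_1/\omega+\beta_1(t-t')$ for all $t\ge t'$.
\item $|W_t|\le m_2+\alpha t$ for all $t\ge0$.
\end{enumerate}
The second has probability at least $1/2$, by rescaling time. On the intersection,
\[
|Y_t|\le\mu+m_2+(\beta-\alpha)t\qquad\text{for all }t\ge0 .
\]
By \eqref{eq:odds} and Lemma~\ref{lem:greedy}, we then have $p_t=0$ for all $t\ge t_*$. Here $t_*$ is independent of $\omega$, and depends on the initial estimate only through an upper bound on $\ell_\pm(0)$. Since $\xi$ never visits $0$, it follows that $U_\infty\le t_*$. The probability of never reaching the target is therefore at least
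\begin{equation}\label{eq:lower}
\frac14\,e^{-t_*}e^{-\omega t'}\prod_{n=0}^N\omega\theta t_n>0 .
\end{equation}
As $\omega\to0$, $\omega t'$ stays bounded and $N=\log(1/\omega)/\log r_1+O(1)$. The logarithm of \eqref{eq:lower} is thus
\[
-\frac{\log^2(1/\omega)}{2\log r_1}+O(\log(1/\omega)).
\]
Substituting $\omega=\delta^2$ and letting $\beta_1\uparrow\beta$ gives the lower bound on the limit.

\emph{Upper bound.} Fix $r_2>r$. Choose $\alpha\in(0,\beta/2)$ so small that
\begin{equation}\label{eq:r2}
\mu(r_2-1)>(\beta+2\alpha)(r_2+1),
\end{equation}
and put $\Lambda=\log^3(1/\omega)$. We evaluate \eqref{eq:FK} at time $1/\omega$. Up to an error $e^{-\Lambda/D}$, we may restrict to paths on $[0,1/\omega]$ with at most $\Lambda$ flips and with
\begin{equation}\label{eq:good}
U_{1/\omega}\le\Lambda,\qquad |W_t-W_s|\le\Lambda+\alpha(t-s)\quad(s\le t).
\end{equation}
Indeed, the number of flips is Poisson with mean one, and paths with $U_{1/\omega}>\Lambda$ have weight at most $e^{-\Lambda}$. For the last condition, apply $\mathbb P(\exists t:|W_t|>x+\alpha t)\le2e^{-2\alpha x}$ with $x=\Lambda/2-\alpha$ to the increments after each integer time, and take a union bound.

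If $\xi_0=0$, then $Y=W$, and \eqref{eq:odds} gives $p_t=0$ after a time $O(\Lambda)$. This contradicts \eqref{eq:good} for small $\omega$. We may thus assume $\xi_0=\pm1$.

Split $[0,1/\omega]$ at the flips. Consider one of the resulting intervals, say with $\xi=1$; the other case is symmetric. For $s\le t$ in it, \eqref{eq:odds} and \eqref{eq:good} imply
\begin{equation}\label{eq:mono}
\begin{split}
\ell_+(t)-\ell_+(s)&\ge\tfrac12\mu\beta(t-s)-\mu\Lambda,\\
\ell_-(t)-\ell_-(s)&\le-\tfrac12\mu\beta(t-s)+\mu\Lambda,
\end{split}
\end{equation}
and both increments are $O(t-s+\Lambda)$ in absolute value.

Let $\bar\ell=\max\{0,\ell_+,\ell_-\}$. Until the first time $s$ in the interval at which $\ell_+=\bar\ell$, the function $\bar\ell$ exceeds its value at the left endpoint by at most $\mu\Lambda$. If such an $s$ exists, \eqref{eq:mono} and Lemma~\ref{lem:greedy} give $p_t=1$ from time $s+O(\Lambda)$ onward. Since $U_{1/\omega}\le\Lambda$, the interval ends by time $s+O(\Lambda)$. In either case, $\bar\ell$ gains at most $O(\Lambda)$ on the interval. Hence $\bar\ell=O(\Lambda^2)$ on all of $[0,1/\omega]$.

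Now apply \eqref{eq:mono} backward from the right endpoint for $\ell_+$, and forward from the left endpoint for $\ell_-$. Both log-odds are below $-h$, except within $O(\Lambda^2)$ of the endpoints. Summing over the intervals, Lemma~\ref{lem:greedy} gives $t-\tau_0(t)=O(\Lambda^3)$. The equality in \eqref{eq:odds} then yields $|Y_t|\le\beta t+O(\Lambda^3)$. Consequently, for small $\omega$,
\[
|A_t|\le(\beta+2\alpha)t,\qquad \Lambda^4\le t\le1/\omega .
\]
Between flips, $A$ moves at speed $\mu$. By \eqref{eq:r2}, there must be a flip in each interval $(r_2^{-n-1}/\omega,\,r_2^{-n}/\omega]$ with
\[
0\le n<N':=\Big\lfloor\frac{\log(1/(\omega\Lambda^4))}{\log r_2}\Big\rfloor .
\]
These intervals are disjoint, so this has probability at most
\[
\prod_{n<N'}r_2^{-n}=\exp\Big[-(1+o(1))\frac{\log^2(1/\omega)}{2\log r_2}\Big].
\]
The error $e^{-\Lambda/D}$ is negligible in comparison. Letting $r_2\downarrow r$ completes the proof. \hfill$\square$

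\subsection{A positive margin for $\eta<1/2$}

Below the threshold, the same laws tolerate every small invariant error, including errors in $C$ and $\eta$.

\begin{theorem}\label{thm:robust}
Let $\eta<1/2$. There are $\delta_0,\lambda'>0$ such that every invariant $\delta_0$-perturbation of \eqref{eq:four} satisfies $\tilde{\mathcal E}(t)\le De^{-\lambda't}\tilde{\mathcal E}(0)$ for every $\tilde\rho_0$.
\end{theorem}
\emph{Proof.} Measure the imbalance of the nominal filter by
\[
\Phi=\sum_{j\in\mathcal M}\big(\max_ky_k-y_j\big)\ge0 .
\]
For a window $[t,t+T]$, put $Z=\exp[(\Phi(t+T)-\Phi(t))/T]$. By \eqref{eq:y},
\begin{equation}\label{eq:Z}
Z\le\exp\big[D(1+|Y_{t+T}-Y_t|/T)\big].
\end{equation}
Let $\psi\in\cH_R$ be $\cG_t$-measurable, and write $S$ and $\tilde S$ for the propagators over the window. The matrix $S_R$ is diagonal. Averaging over $B_0$ and applying Girsanov's theorem gives
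\[
\EQ\big(Z\|S_R\psi\|^2\,\big|\,\cG_t\big)=\sum_{l\in\mathcal M}|\psi_l|^2\;\mathbb E_l\big(Ze^{-[\tau_l(t+T)-\tau_l(t)]}\big).
\]
Under $\mathbb E_l$, the past is fixed and the record after $t$ is a Wiener process with drift $\mu l$.

Lemma~\ref{lem:drift} provides $\gamma,\theta>0$ such that, for large $T$, we have $Z\le e^{-\gamma}$ unless one of two events occurs. The first is that the noise exceeds $\theta T$ on the window, whose probability tends to zero. The second is that $\tau_l$ increases by more than $\theta T$, in which case the exponential factor is at most $e^{-\theta T}$. By \eqref{eq:Z}, $\mathbb E_lZ^2$ is bounded for $T\ge1$. All these estimates are uniform in the past, so we can fix $T$ such that
\[
\EQ\big(Z\|S_R\psi\|^2\,\big|\,\cG_t\big)\le e^{-\gamma/2}\|\psi\|^2 .
\]
Replacing $S_R$ by $\Pi_R\tilde S$ changes the left-hand side by at most
\[
\EQ\Big(Z\,\|(\tilde S-S)\psi\|\,\big(\|\tilde S\psi\|+\|S\psi\|\big)\,\Big|\,\cG_t\Big)\le D\sqrt\delta\,\|\psi\|^2 .
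\]
Here we used the Cauchy--Schwarz inequality, Lemma~\ref{lem:prop} and \eqref{eq:Z}, with $T$ now fixed. For small $\delta$, the contraction therefore holds for the actual system with factor $e^{-\gamma/4}$. By \eqref{eq:psi} and induction,
\[
\tilde{\mathcal E}(nT)\le\EQ\big(e^{\Phi(nT)/T}\|\psi(nT)\|^2\big)\le e^{\Phi(0)/T}e^{-n\gamma/4}\,\tilde{\mathcal E}(0).
\]
Monotonicity of $\tilde{\mathcal E}$ covers the intermediate times. \hfill$\square$

\subsection{Stray fields and leakage}

The failure in Theorem~\ref{thm:fragile} can also be caused by a constant error in the Hamiltonian. Moreover, its small probability gives no asymptotic protection when the target leaks, because the system then has infinitely many opportunities to become trapped.

\begin{proposition}\label{prop:other}
Let $\eta>1/2$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If the only perturbation is $\tilde H_k=\delta F$ for all $k$, then $\tilde{\mathcal E}_\infty>0$ for every $\tilde\rho_0$ with positive population on the span of $|{\pm1}\rangle$.
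\item[(b)] If the perturbation adds the noise operators $\delta F$ and $\delta\kb1g$ to every generator, then $\tilde{\mathcal E}(t)\to1$ for every $\tilde\rho_0$.
\end{enumerate}
\end{proposition}
For comparison, in case (b) the uniform convex combination of the generators has asymptotic error $3\delta^2/(1+3\delta^2)$.

\medskip\noindent
\emph{Proof.} (a) The block $\tilde X_\pm$ of $\tilde X$ on the span of $|{\pm1}\rangle$ obeys a closed equation. Its trace is a stochastic exponential times a positive factor, and so stays positive. While $p_t=0$, this block is the unnormalized state of a monitored qubit. Under the physical law of that qubit, the record is $dY=\mu z\,dt+dW$, and two Bloch coordinates $v,z$ have drifts $-2\delta z-2v$ and $2\delta v$, with bounded diffusion coefficients.

Thus $v+z/\delta$ has drift $-2\delta z$. The record is therefore a bounded process plus a martingale whose quadratic variation grows at most linearly. By the exponential martingale inequality, there is $m_3$, independent of the initial qubit state, such that $|Y_s|\le m_3+\beta s/2$ for all $s$ with probability at least $1/2$.

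Return to the closed loop. Suppose that $|Y|\le1$ on $[0,t_0]$ and that $|Y_{t_0+s}-Y_{t_0}|\le m_3+\beta s/2$ for $0\le s\le t-t_0$. If $t_0$ is large, \eqref{eq:odds} and Lemma~\ref{lem:greedy} give $p=0$ on $[t_0,t]$. Hence, for every $t\ge t_0$,
\[
\tilde{\mathcal E}(t)\ge\tfrac12\,\EQ\big(\mathbf 1_{\{\sup_{s\le t_0}|Y_s|\le1\}}\Tr\tilde X_\pm(t_0)\big)>0 .
\]

(b) Use the classical level $\xi$ from the proof of Theorem~\ref{thm:fragile}, keeping the jumps to $g$ and adding jumps $g\to1$ at rate $\omega$. The level cannot stay at $0$ forever, since then $Y=W$ and eventually $p_t=0$. Once it leaves $0$, it never returns.

We claim that $\max\{\ell_+,\ell_-\}\le h$ at arbitrarily large times, almost surely. By \eqref{eq:odds}, $\ell_+(t)+\ell_-(t)\le D-2\mu\beta t$. If the claim fails, continuity shows that one log-odds eventually stays above $h$ while the other tends to $-\infty$. The corresponding generator is then active forever. For each integer $n$, we may compare with the chain driven by the same clocks whose control is frozen from time $n$. By the ergodic theorem, on the event in question,
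\[
Y_t/t\to\mu(\pi_1-\pi_{-1}+\pi_g/2),
\]
where $\pi$ is the stationary distribution of the frozen chain on $\{g,1,-1\}$.

For generator $1$ we have $\pi_1=\pi_{-1}$, so the limit is at most $\mu/2$, and \eqref{eq:odds} gives $\lim\ell_+(t)/t\le-1$. For generator $-1$ we have $\omega\pi_1=(1+\omega)\pi_{-1}$, so the limit is nonnegative and $\lim\ell_-(t)/t\le-1$. Both cases are contradictory, which proves the claim.

Consider a stopping time at which $\max\{\ell_+,\ell_-\}\le h$ and $\xi\ne0$. If $\xi=\pm1$, the argument for \eqref{eq:lower} bounds from below the conditional probability of staying in $\{\pm1\}$ forever, uniformly in the past. If $\xi=g$, then with a fixed positive probability a jump to $1$ occurs within unit time while $W$ varies by at most one. The log-odds are then bounded above by a constant, and the same argument applies. By L\'evy's zero--one law, $\xi_t\in\{\pm1\}$ for all large $t$, almost surely. Hence $\mathbb P(\xi_t\ne g)\to1$. \hfill$\square$

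\section{Switching strategies based on the average state}\label{sec:eight}

Discarding the record is not a general remedy. Steepest descent can itself generate longer and longer dwell times, which a weak perturbation can exploit.

Let $\cH_S$ be spanned by $|g\rangle,|g'\rangle$, and let $\cH_R$ be spanned by $|a_k\rangle,|b_k\rangle$, where $k\in\{1,2,3\}$ is read modulo $3$. Set $H_k=0$, $C=\Pi_R$ and
\begin{equation}\label{eq:eight}
\begin{split}
L_k&=\kb{g}{a_k}+\sqrt3\,\kb{a_k}{a_{k-1}}+5\,\kb{g'}{b_k},\\
K&=\sum_k\big(\kb{a_k}{a_k}+\kappa\,\kb{b_k}{b_k}\big),\qquad\kappa>0 .
\end{split}
\end{equation}
Write $a_k,b_k$ also for the average populations. Under generator $k$,
\begin{equation}\label{eq:ode}
\dot a_k=-a_k+3a_{k-1},\qquad\dot a_{k-1}=-3a_{k-1},\qquad\dot b_k=-25b_k,
\end{equation}
and the other populations in $\cH_R$ are constant. The descent rates are
\[
w_k:=-\Tr(K\cL_k(\rho))=a_k+25\kappa b_k .
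\]
Since $\sum_kw_k\ge\Tr(K\rho)$, assumptions A1.1 and A1.2 hold with $c=1/3$.

\begin{theorem}\label{thm:average}
For each $\epsilon\in(0,1)$ and all sufficiently small $\kappa>0$, the following holds for every $\eta$. Let $\rho_0=\tilde\rho_0=\mathbf I/8$, and apply any of $\sigma_1,\dots,\sigma_4$ to \eqref{eq:eight}, with $\Delta t\le1$. The invariant perturbation
\[
\tilde L_k=L_k+\delta\,\kb{b_{k+2}}{b_{k+1}}
\]
satisfies A1.2 with the same $K$ and $c$. Nevertheless, $\tilde{\mathcal E}_\infty>0$ for every $\delta>0$, and $\tilde{\mathcal E}_\infty=\exp[-\Theta(\log^2(1/\delta))]$ as $\delta\to0$.
\end{theorem}
\emph{Proof.} Since $C$ is the identity on $\cH_R$, the measurement only multiplies $\Pi_RX\Pi_R$ by a positive scalar. Thus $\sigma_3$ and $\sigma_4$ generate the same deterministic schedules as $\sigma_2$ and $\sigma_1$. By Lemma~\ref{lem:phases}, these schedules satisfy E and visit the generators in cyclic order, for durations $d_n\ge2^n/20$, $n\ge0$.

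The operator $\tilde L_k$ has at most one nonzero entry in each row and column, so the populations still obey closed equations. The only change in \eqref{eq:ode} is a transition $b_{k+1}\to b_{k+2}$ at rate $\delta^2$, which leaves $w_k$ unchanged.

Generator $k$ drains neither of these two levels. During a phase of duration $d_n$, it moves a fraction $1-e^{-\delta^2d_n}$ of the population of $b_{k+1}$ to $b_{k+2}$. The next generator is $k+1$, so the argument repeats. Therefore
\[
\tilde{\mathcal E}_\infty\ge\frac18\prod_{n\ge0}\big(1-e^{-\delta^22^n/20}\big)>0 .
\]
As $\delta\to0$, there are $O(\log(1/\delta))$ factors with $\delta^22^n\le1$, each at least $\delta^2/40$. The product of the others is bounded below by a positive constant. This proves the lower bound, and Theorem~\ref{thm:upper} gives the upper bound. \hfill$\square$

\section{Recovering a margin by restarting the estimate}\label{sec:restart}

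In both examples, the estimate assigns an ever smaller relative weight to levels that the actual system occupies. Limiting its memory prevents this.

\begin{definition}[Restarted law]
Given a switching law and $T>0$, the restarted law applies it on each interval $[nT,(n+1)T)$ to the shifted record $s\mapsto Y_{nT+s}-Y_{nT}$.
\end{definition}
For $\sigma_1,\dots,\sigma_4$, this amounts to resetting the estimate to $\rho_0$ at the times $nT$. The physical system is not reset.

\begin{theorem}\label{thm:restart}
Suppose that A1.1 holds and that a law satisfies E with rate $\lambda$. For each $\lambda'\in(0,\lambda)$ there are $T,\delta_0>0$ such that, under the restarted law, for all $\delta\le\delta_0$ and all $\tilde\rho_0$:
\begin{enumerate}
\item[(a)] every invariant $\delta$-perturbation satisfies $\tilde{\mathcal E}(t)\le De^{-\lambda't}\tilde{\mathcal E}(0)$;
\item[(b)] every $\delta$-perturbation satisfies $\limsup_{t\to\infty}\tilde{\mathcal E}(t)\le D\delta$.
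\end{enumerate}
\end{theorem}
\emph{Proof.} Put $\chi=\tilde S(nT,0)\psi_0$, and let $S,\tilde S$ be the propagators over the next period. Then
\[
\Pi_R\tilde S\chi=S_R\Pi_R\chi+\Pi_R(\tilde S-S)\chi .
\]
Because of the restart, $S_R$ is independent of $\cG_{nT}$ and satisfies \eqref{eq:nominal} with $t=T$. Lemma~\ref{lem:prop} gives
\[
\tilde{\mathcal E}((n+1)T)\le De^{-\lambda T}\tilde{\mathcal E}(nT)+D\delta T .
\]
For an invariant perturbation, $\chi$ can be replaced by $\Pi_R\chi$ throughout, so the last term improves to $D\delta T\,\tilde{\mathcal E}(nT)$. Choose $T$, and then $\delta_0$, so that $De^{-\lambda T}$ and $D\delta_0T$ are each at most $e^{-\lambda'T}/2$. Iteration proves both statements at the times $nT$. In between, (a) follows from monotonicity. For (b), the same decomposition gives $\tilde{\mathcal E}(nT+s)\le2\tilde{\mathcal E}(nT)+D\delta T$ for $s\le T$. \hfill$\square$

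\begin{remark}
{\rm For the four-level system \eqref{eq:four} with $K=\Pi_R$ and $\rho_0>0$, the average-based laws have a positive margin at every efficiency, without restarts. They drain a level only while its average population is at least a fixed fraction of the largest of the three. The three populations thus remain comparable, so $\tau_j(t)=t/3+O(1)$. On every window of length $T$, the nominal propagator $S_R$ then contracts mean squared norms by a factor $De^{-T/3}$, and the proof of Theorem~\ref{thm:restart}(a) applies. The loss of margin in Theorem~\ref{thm:fragile} is therefore caused by the use of the record.}
\end{remark}

\section{Conclusion}

Under the assumptions of \cite{LGT}, exponential stability of steepest-descent switching does not imply stability of nearby models, even when they share the invariant target and the Lyapunov function. What survives, for a full-rank estimate and invariant errors, is the residual bound $\exp[-\nu\log^2(1/\delta)]$. Its order cannot be improved for any of the four laws. The four-level example also shows that a better detector can remove a margin that a worse one provides, while periodic restarts recover it.

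The critical efficiency $\eta=1/2$ in that example is not settled here. It would also be useful to estimate the time scale of the loss of fidelity in Proposition~\ref{prop:other}(b), and to characterize the models for which the unmodified laws have a positive margin.

\appendix
\section{Instrumental Results}

The first lemma concerns the system and laws of Section~\ref{sec:four}. Its proof uses a fluid limit, a technique familiar from queueing theory \cite{Dai}.

\begin{lemma}\label{lem:drift}
Let $\eta<1/2$ and $\gamma=\min\{1/4,\,1-2\eta\}$. There are $\theta,T_0>0$ such that, for all $T\ge T_0$, $t\ge0$ and $l\in\mathcal M$, the conditions
\[
\sup_{0\le s\le T}|Y_{t+s}-Y_t-\mu ls|\le\theta T,\qquad\tau_l(t+T)-\tau_l(t)\le\theta T
\]
imply $\Phi(t+T)-\Phi(t)\le-\gamma T$.
\end{lemma}
\emph{Proof.} Otherwise there are paths and windows $[t_n,t_n+T_n]$ that violate the conclusion, with $T_n\to\infty$, $\theta_n\to0$ and a common $l$. Rescale each window to $[0,1]$.

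Along a subsequence, the increments of $\tau_j$, divided by $T_n$, converge uniformly to Lipschitz functions. Their derivatives $u_j\ge0$ satisfy $\sum_ju_j=1$ and $u_l=0$. Passing to a further subsequence, \eqref{eq:y} gives
\[
\frac{y_j(t_n+sT_n)-\max_ky_k(t_n)}{T_n}-2\eta l^2s\;\longrightarrow\;\bar y_j(s)=\bar y_j(0)+\int_0^sv_j ,
\]
where $v_j=-2\eta(j-l)^2-u_j$ and $\bar y_j(0)\in[-\infty,0]$. The increments converge uniformly. At least one $\bar y_j(0)$ is zero, so $M=\max_j\bar y_j$ is finite and Lipschitz. The increment of $\Phi$, divided by $T_n$, converges to $\int_0^1(3M'-\sum_jv_j)\,ds$.

For almost every $s$, each maximizing index $j$ satisfies $v_j=M'$. Since $v_l=0>v_j$ for $j\ne l$, the index $l$ cannot share the maximum at such an $s$. If the maximizer $k$ is unique, Lemma~\ref{lem:greedy} gives $u_k=1$ near $s$, and hence $k\ne l$. Let $k,k'$ be the two indices other than $l$. Two cases remain.
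\begin{itemize}
\item If $k$ is the only maximizer, the integrand is
\[
2v_k-v_{k'}=-2-4\eta(k-l)^2+2\eta(k'-l)^2\le-2(1-2\eta).
\]
\item If both $k$ and $k'$ are maximizers, it is $(v_k+v_{k'})/2\le-1/2$.
\end{itemize}
The limit is at most $-2\gamma$, a contradiction. \hfill$\square$

\medskip
The second lemma concerns the system of Section~\ref{sec:eight}. A \emph{phase} is a maximal interval on which the generator is constant.

\begin{lemma}\label{lem:phases}
Fix $\epsilon\in(0,1)$ and $\rho_0=\mathbf I/8$. For all sufficiently small $\kappa$, the laws $\sigma_1$ and $\sigma_2$, the latter with any $\Delta t\le1$, satisfy E and have infinitely many phases. Generator $k$ is always followed by $k+1$, and the durations satisfy $d_n\ge2^n/20$.
\end{lemma}
\emph{Proof.} Put $V=\Tr(K\rho)$ for the average state, $\bar a=a_1+a_2+a_3$, and $\theta=\min\{\epsilon,e^{-25}\}/3$. The active generator $k$ always satisfies
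\[
w_k\ge\theta V\ge\theta\bar a .
\]
For $\sigma_1$ this follows from the hysteresis condition. For $\sigma_2$, we have $w_k\ge V/3$ at the last sampling time, $\dot w_k\ge-25w_k$ and $\dot V\le0$. In both cases $\dot V=-w_k\le-\theta V$, which proves E. In the rest of the proof, $D$ depends only on $\theta$.

Let $t^*$ be the first time at which $25\kappa b_j\ge\theta\bar a/200$ for some $j$. Before $t^*$, the active index $k$ satisfies
\begin{equation}\label{eq:small}
a_k\ge\theta\bar a/2,\qquad25\kappa b_j\le a_k/199\quad\text{for all }j .
\end{equation}
We first study the phases before $t^*$, and then show that $t^*=\infty$.

At the start of a phase, $w_k$ is maximal. Whenever $w_k=w_{k-1}$ during the phase, \eqref{eq:ode} and \eqref{eq:small} give
\[
\dot w_k-\dot w_{k-1}=-a_k+6a_{k-1}-625\kappa b_k>0 .
\]
Thus $w_k>w_{k-1}$ after the start, and the next generator can only be $k+1$.

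Let $z_n=a_k$ and $x_n=a_{k-1}/a_k$ at the start of phase $n$, where $k$ is its generator. We have $x_0=1$. Maximality of $w_k$, together with \eqref{eq:small} for this phase and the previous one, gives $\theta/2\le x_n\le1.01$. By \eqref{eq:ode}, the value of $a_k$ at the end of the phase is $z_nf_ne^{-d_n}$, where
\[
f_n=1+\tfrac32x_n(1-e^{-2d_n})\in[1,3].
\]
Hence $z_{n+1}=z_nf_ne^{-d_n}/x_{n+1}$. On the other hand, $a_{k-1}=a_{k+2}$ is multiplied by $e^{-3d_n}$ in phase $n$ and is unchanged in phase $n+1$. So $z_{n+2}=z_nx_ne^{-3d_n}$. Comparing the two formulas,
\begin{equation}\label{eq:double}
e^{d_{n+1}-2d_n}=\frac{f_nf_{n+1}}{x_nx_{n+1}x_{n+2}},
\qquad\text{so}\qquad 2d_n-0.03\le d_{n+1}\le2d_n+D .
\end{equation}
The upper bound also holds for the elapsed part of an unfinished phase $n+1$. In that case $x_{n+2}$ is replaced by the current ratio $a_{k+1}/a_{k+2}\ge\theta/2$.

In the initial phase, $a_k(t)=(5e^{-t}-3e^{-3t})/16$. Thus $\dot a_k\ge1/8$ on $[0,0.1]$, and $w_k$ increases there while $w_{k+1}$ is constant. So $d_0\ge0.1$, and \eqref{eq:small} gives $d_0\le D$. It follows from \eqref{eq:double} that the completed phases satisfy $d_n\ge0.07\cdot2^n+0.03$ and $d_{n+1}\ge1.7\,d_n$.

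Suppose that $t^*<\infty$, and let it lie in phase $n$. If $n<3$, then $t^*\le D$. If $n\ge3$, each generator has already been active for at least $d_{n-3}$, while
\[
t^*\le(3+2+4+8)\,d_{n-3}+D .
\]
In both cases $\tau_j(t^*)\ge t^*/17-D$ for all $j$. Since $b_j(t)=e^{-25\tau_j(t)}/8$ and $\bar a(t)\ge3e^{-t}/8$, we get $b_j(t^*)\le D\,\bar a(t^*)$. For small $\kappa$ this contradicts the definition of $t^*$. Thus $t^*=\infty$, and the upper bound in \eqref{eq:double} shows that every phase ends. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{BG} A. Barchielli and M. Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.
\bibitem{Berk} R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, 37:51--58, 1966.
\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.}, 5:49--77, 1995.
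\bibitem{Doyle} J. C. Doyle. Guaranteed margins for LQG regulators. \emph{IEEE Trans. Automat. Control}, 23:756--757, 1978.
\bibitem{GT} T. Grigoletto and F. Ticozzi. Stabilization via feedback switching for quantum stochastic dynamics. arXiv:2012.08712.
\bibitem{Jaz} A. H. Jazwinski. Limited memory optimal filtering. \emph{IEEE Trans. Automat. Control}, 13:558--563, 1968.
\bibitem{LA} W. Liang and N. H. Amini. Model robustness for feedback stabilization of open quantum systems. arXiv:2205.01961.
\bibitem{LGT} W. Liang, T. Grigoletto and F. Ticozzi. Dissipative feedback switching for quantum stabilization. arXiv:2209.11709.
\bibitem{LG} W. Liang and G. Guo. Stabilization of jump-diffusion stochastic differential equations by hysteresis switching. arXiv:2507.15191.
\bibitem{LOT} W. Liang, K. Ohki and F. Ticozzi. Exploring the robustness of stabilizing controls for stochastic quantum evolutions. arXiv:2311.04428.
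\bibitem{ML} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.}, 29:243--253, 1975.
\bibitem{MvH} M. Mirrahimi and R. van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.}, 46:445--467, 2007.
\bibitem{Perron} O. Perron. Die Stabilit\"atsfrage bei Differentialgleichungen. \emph{Math. Z.}, 32:703--728, 1930.
\bibitem{ST} P. Scaramuzza and F. Ticozzi. Switching quantum dynamics for fast stabilization. \emph{Phys. Rev. A}, 91:062314, 2015.
\bibitem{TV} F. Ticozzi and L. Viola. Quantum Markovian subsystems: invariance, attractivity, and control. \emph{IEEE Trans. Automat. Control}, 53:2048--2063, 2008.
\bibitem{Wonham} W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. \emph{SIAM J. Control}, 2:347--369, 1965.
\end{thebibliography}

\end{document}
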